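# Degrees of Freedom in Differentially Private Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In Ordinary Least Squares (OLS) a control variable costs exactly one observation: the power of the $t$-test depends on the number of rows $n$ and the number of features $p$ only through $n-p$. We ask whether this rule survives differential privacy, and show that it does not. For Gaussian data with unknown covariance, privately detecting a partial correlation $\tanh\theta$, $\theta\le1$, takes
$$n=p+\Theta\Big(\frac1{\theta^2}+\frac{\ln(2+p\epsilon\theta)}{\epsilon\theta}\Big)$$
rows, so the required degrees of freedom grow without bound with $p$.

When $n-p=o(n)$ and the ordinary $t$-test is consistent, we determine the optimal power itself. It is the best power for privately telling apart two *known* datasets that differ in $\lceil N\rceil$ rows, where $N\sim (n-p)\theta\big/\big(2\ln\frac n{n-p}\big)$. For fixed privacy parameters the limiting power is thus a staircase, with one step for every $2\ln p/\theta$ degrees of freedom. The optimal test needs no bound on the data and keeps its level on every fixed design. The lower bound holds even if the controls are public.

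## 1. Introduction

Linear regression is often run to find out whether one feature matters once many others are controlled for. Sheffet (2017) studied this task under differential privacy. He showed that $t$-values computed from a private $r$-row Gaussian projection of the data follow the $T_{r-p}$-distribution, up to a distortion of $\exp(\frac{r-p}{n-p})$.

In that statement, as in classical OLS, $p$ appears only subtracted from a number of rows. Classically the subtraction accounts for everything. An analyst who adds a million controls and a million rows has a $t$-test with exactly the same distribution as before. The conditions under which the projection is private, however, depend on $p$ much more heavily. This may be a property of the projection, or of privacy itself:

> *Does the power of the best private $t$-test depend on $n$ and $p$ only through the degrees of freedom?*

It does not, and the correction can be computed exactly. Write the data as $A=[Z;\mathbf x;\mathbf y]$, where $Z$ holds the $p-1$ controls and $\mathbf x$ is the tested feature, and put $m=n-p+1$. Suppose the partial correlation of $\mathbf x$ and $\mathbf y$ is $\tanh\theta$. When $n/m$ is large, a private test can extract from this dataset the evidence of only
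$$N=\frac{m\,\theta}{2\ln(n/m)}\tag{1}$$
individuals, rounded up.

**The Algorithm.** Let $\mathrm{RSS}_S(\mathbf v)$ be the residual sum of squares from regressing $\mathbf v$ on $Z$ after the rows in $S$ are deleted. Our test compares the residuals of $\mathbf x+t\mathbf y$ and $\mathbf x-t\mathbf y$, allowing rows to be deleted at a price. It uses the map
$$G(a)=\min\{1,\ e^\epsilon a+\delta,\ 1-e^{-\epsilon}(1-a-\delta)\}$$
and its iterates $G^k$. The constant $C_0$ comes from Theorem 3.1.

> **Algorithm 1** (a private $t$-test).
>
> **Input:** data $[Z;\mathbf x;\mathbf y]$; privacy parameters $\epsilon,\delta$; level $\alpha$; failure probability $\nu<\alpha$; effect size $\theta$; slack $\eta\in(0,1)$.
>
> 1. Set $\lambda=\big((1+\eta)\ln(n/m)+C_0\big)/m$, $\ k=\lceil(1-\eta)\theta/(2\lambda)\rceil$ and $\kappa=\sqrt\eta/(2\cosh\theta)$. Set $J=k+\lceil1/\lambda\rceil$ if $k\ge2$, and $J=0$ if $k=1$.
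> 2. Let $\Psi_j(\mathbf v)=\min_{|S|\le j}e^{\lambda|S|}\sqrt{\mathrm{RSS}_S(\mathbf v)}$. Write $\mathbf v\succ_l\mathbf w$ if $\Psi_{J+l}(\mathbf v)>e^{2\lambda l}\,\Psi_{J-l}(\mathbf w)$.
> 3. Say that stage $l\in\{0,\dots,k-1\}$ is *passed* if some $t\in\pm e^{\kappa\mathbb Z}$ satisfies
> $$\mathbf x+t\mathbf y\succ_l e^{\eta\theta/4}(\mathbf x-t\mathbf y),\qquad e^{\theta+1}\mathbf x\succ_l t\mathbf y,\qquad e^{\theta+1}t\mathbf y\succ_l\mathbf x.$$
> 4. Let $h$ be the number of stages passed. **Reject** with probability $G^h(\alpha-\nu)$.

**Our Contribution and Organization.** Section 3 gives a finite-sample guarantee for Algorithm 1. Section 4 gives the main technical result, an explicit bound on the power of *every* private test. In Section 5 we show that the two bounds match. This yields the optimal power when $n/m\to\infty$, including the constant $2$ in (1), and the sample complexity up to absolute constants for every $p$.

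For comparison, the guarantee for rejecting the null hypothesis in Sheffet (2017, Section 3) requires at least order $p^{3/2}/\epsilon$ rows. Tests that aggregate regressions on disjoint blocks (Barrientos et al., 2019; Kazan et al., 2023) need order $1/\epsilon$ blocks, each with more than $p$ rows. Guarantees for estimating the whole coefficient vector, such as that of Liu et al. (2022), also multiply $p$ by $1/\epsilon$.

**Discussion.** The closest algorithmic works are Asi et al. (2025), on privately estimating one coordinate, and Brown et al. (2026), who derive a sign test for one coefficient from a mechanism for monotone statistics. Alabi and Vadhan (2022) privatize the $F$-statistic. Hung (2026) finds minimax rates, up to logarithms, for private signal detection in regression, and asks how high-dimensional nuisance coefficients affect them. Optimal private power is known exactly for binomial data (Awan and Slavković, 2018). We know of no earlier determination of the optimal private power for a regression coefficient, and of no lower bound on $n-p$ that grows with $p$.

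Several of our tools are borrowed.

- Obtaining a robust correlation from the scales of a sum and a difference is due to Gnanadesikan and Kettenring (1972).
- The statistic $\Psi_j$ is a penalized form of least trimmed squares (Rousseeuw, 1984). Privatizing a monotone statistic through deletions follows Chen and Zhou (2013) and Fang et al. (2022).
- The lower bound uses the Hunt–Stein reduction (Lehmann and Romano, 2005, Chapter 8), couplings as in Acharya et al. (2018), and the standard second-moment method for mixtures.
- Claim B.4 is the variance form of the Gaussian Brascamp–Lieb inequality (cf. Carlen et al., 2004).

The new step is a one-row coupling whose planted row is hidden by the controls.

The results have three limits. We require, as the ordinary $t$-test provides, guarantees for all values of the nuisance coefficients; a known bound on them gives a different problem. The exact constant is proved only for $n/m\to\infty$. Finally, the running time of Algorithm 1 is exponential in $J$.

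## 2. Preliminaries and OLS Background

**Notation.** Bold letters are vectors, $\mathbf e_i$ is the $i$-th basis vector, and $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$. For $Z$ of full column rank, $\mathcal V=\mathrm{col}(Z)^\perp$ has dimension $m$, and $P$ is the projection onto it. Let $P_S$ project onto the vectors of $\mathcal V$ that vanish on $S$. This subspace has dimension at least $m-|S|$, and $\mathrm{RSS}_S(\mathbf v)=\|P_S\mathbf v\|^2$. For every $Z$, enlarging $S$ cannot increase $\mathrm{RSS}_S$.

**The Gaussian Distribution.** Throughout, $\mathbf g$ is a standard Gaussian vector. If $F$ is $L$-Lipschitz then $\Pr[|F(\mathbf g)-\mathbb EF|>t]\le2e^{-t^2/(2L^2)}$. The $d$-th Hermite chaos can be identified with the symmetric $d$-tensors. For an orthogonal projection $Q$, conditional expectation given $Q\mathbf g$ acts on it as $Q^{\otimes d}$ (Janson, 1997, Chapter 4).

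**Additional Distributions.** A coordinate $c$ of a uniform unit vector in $\mathbb R^m$ has density proportional to $(1-c^2)^{(m-3)/2}$, and $\mathbb E|c|\ge\sqrt{2/(\pi m)}$. If $Q$ projects $\mathbb R^m$ onto a subspace of dimension at least $m-i$, where $1\le i<m$, then Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$\Pr\big[\|Q\mathbf g\|\le t\|\mathbf g\|\big]\le t^{\,m-i}(em/i)^{i/2}.\tag{2}$$
Let $m\ge2$ and $n-m\ge2$. A principal $2\times2$ block $B$ of a uniformly random rank-$m$ projection in $\mathbb R^n$ has the matrix beta distribution (Muirhead, 1982, Section 3.3). Its density is proportional to
$$\det(B)^{(m-3)/2}\det(I-B)^{(n-m-3)/2},\qquad 0\prec B\prec I.\tag{3}$$

**Differential Privacy.** Two matrices in $\mathbb R^{n\times(p+1)}$ are *neighbors* if they differ in at most one row. Rows are not assumed bounded. An algorithm is $(\epsilon,\delta)$-differentially private if the probability of any event on $A'$ is at most $e^\epsilon$ times its probability on a neighbor $A$, plus $\delta$ (Dwork et al., 2006).

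A test with rejection probability $\phi(A)$ is therefore private if and only if
$$\phi(A')\le G(\phi(A))\quad\text{for all neighbors }A,A'.\tag{4}$$
So $G^k(\alpha)$ is the largest power at level $\alpha$ between two fixed datasets that differ in $k$ rows (cf. Dong et al., 2022).

The map $G$ is concave, nondecreasing and $e^\epsilon$-Lipschitz. For $a\in[0,1]$,
$$\min\{1,a+e^{-\epsilon}\delta\}\le G(a)\le a+\epsilon+\delta,\qquad G(a)\ge\frac{e^\epsilon a}{1-a+e^\epsilon a}.\tag{5}$$
The last inequality says that $G$ multiplies the odds by at least $e^\epsilon$.

**Background on OLS.** Let $X=[Z;\mathbf x]$ and $\mathbf y=X\boldsymbol\beta+\sigma\mathbf g$. The null hypothesis is $\beta_p=0$. As in Sheffet (2017), power is measured with the rows of $X$ drawn i.i.d. from $\mathcal N(\mathbf 0,\Sigma)$. The parameters $\Sigma\succ0$, $\boldsymbol\beta$ and $\sigma>0$ are unknown and unrestricted.

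The partial correlation $\rho$ of the tested feature and the label, given the controls, satisfies
$$\sinh(\operatorname{artanh}\rho)=\frac{\beta_p}{\sigma\sqrt{(\Sigma^{-1})_{p,p}}}.$$
The alternative is $|\rho|\ge\tanh\theta$. We write $\Pi$ for the supremum, over $(\epsilon,\delta)$-private tests of level $\alpha$ in this model, of the worst-case power over the alternative.

Our baseline is the ordinary $t$-value $\sqrt{m-1}\,\sinh\hat z$, where $\tanh\hat z$ is the cosine of the angle between $P\mathbf x$ and $P\mathbf y$. Its law depends only on $(m,\rho)$. For bounded $\theta$, its power tends to $1$ exactly when $m\theta^2\to\infty$, whatever $p$ is.

## 3. OLS over Trimmed Data

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private. For every $\eta\in(0,1)$ and $\bar\theta>0$ there are constants $C_0,C_1$ with the following property. Suppose $\theta\le\bar\theta$, $\nu<\min\{\alpha,\frac12\}$ and $m\ge C_1\ln(1/\nu)/\theta^2$. Then:*

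1. *For every fixed design $X$ of full column rank, if $\beta_p=0$ then the algorithm rejects with probability at most $\alpha$.*
2. *Under every alternative it rejects with probability at least $(1-\nu)\,G^k(\alpha-\nu)$, where*
$$k=\left\lceil\frac{(1-\eta)\,m\theta}{2\big((1+\eta)\ln(n/m)+C_0\big)}\right\rceil.$$

The proof is in Appendix A. Deleting $i$ well-chosen rows can shrink the residual norm of Gaussian noise by a factor of about $\binom ni^{1/m}$. The price $\lambda$ is just high enough that deleting $1/\lambda$ or more rows does not pay, within the budgets that the algorithm considers. The exact budget then stops mattering, so it can be shifted from stage to stage at no cost.

For the right $t$, the ratio $\Psi_J(\mathbf x+t\mathbf y)/\Psi_J(\mathbf x-t\mathbf y)$ is about $e^\theta$. Any bias from trimming is common to numerator and denominator, and cancels. Each stage uses up a factor $e^{2\lambda}$ of this ratio, which gives about $\theta/(2\lambda)$ stages.

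The last two conditions of Step 3 leave only $O(1)$ candidates for $t$, so the algorithm needs $n^{O(J+1)}$ arithmetic operations. This is polynomial when $\theta$ and $\eta$ are fixed and $m=O(\ln p)$.

## 4. Hiding a Row Among the Controls

**Theorem 4.1.** *Let $p\ge4$, $m\ge4$ and $\theta>0$. For every integer $k\ge1$, with $s=m\theta/(2k)$,*
$$\Pi\le G^k(\alpha)+e^{k\epsilon}\left(\frac6{\sqrt m}+2k(\epsilon+\delta)\Big(\frac mn\,e^s\sqrt{1+s}\Big)^{1/2}\right).$$
*The bound also holds for tests that protect only the entries $(x_i,y_i)$ of a row and treat $Z$ as public.*

The proof is in Appendix B; here is an overview. We may assume that the test sees $\mathbf x$ and $\mathbf y$ only through their residuals in $\mathcal V$. Editing row $i$ moves these residuals along $P\mathbf e_i$. Without controls there are $m$ such directions, and they are orthogonal. With controls there are $n$ of them, in the same $m$-dimensional space.

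Once $n$ is well above $e^{m\tau/2}$, a typical residual vector has many rows that each carry a fraction $1-e^{-\tau}$ of its squared length. One such row more or fewer goes unnoticed. We take a row that is an outlier of this size for $\mathbf x-\mathbf y$, and edit it into an outlier for $\mathbf x+\mathbf y$. The result looks like an honest sample in which $\operatorname{artanh}\rho$ is larger by $\tau$. Repeating this $k=\theta/\tau$ times turns the null into the alternative.

## 5. Rejecting the Null Hypothesis

Combining the two theorems gives the optimal power. The proofs for this section are in Appendix C.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$. Let $n,p,\theta,\epsilon,\delta$ vary in any way such that $\theta$ is bounded, $m\theta^2\to\infty$ and $n/m\to\infty$. Define $N$ by (1). Then for every fixed $\eta\in(0,1)$,*
$$G^{\lceil(1-\eta)N\rceil}(\alpha)-o(1)\ \le\ \Pi\ \le\ G^{\lceil(1+\eta)N\rceil}(\alpha)+o(1).$$

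**Corollary 5.2.**

1. *Fix $\alpha,\epsilon,\delta,\theta$. Let $p\to\infty$ and $n-p\sim c\ln p$, where $c>0$ and $c\theta/2$ is not an integer. Then $\Pi\to G^{\lceil c\theta/2\rceil}(\alpha)$.*
2. *Fix $\theta$ and $\alpha<\frac12$. Let $\delta=0$, $\epsilon\to0$ and $p\epsilon\to\infty$. The least $n$ with $\Pi\ge1-\alpha$ satisfies*
$$n-p\sim\frac{4\ln\frac1{2\alpha}\cdot\ln(p\epsilon)}{\epsilon\,\theta}.$$

For example, take $\epsilon=1$, $\delta=0$, $\alpha=0.05$ and a partial correlation of $\frac12$. The limiting power takes the values $0.14,\ 0.37,\ 0.77,\ 0.91,\ 0.97,\dots$, moving up one step for every $3.64\ln p$ degrees of freedom. The ordinary $t$-test has limiting power $1$ on every step.

### 5.1 Deriving a Bound on $n$

The two finite-sample theorems also settle the sample complexity, with no assumption on $n/m$.

**Theorem 5.3.** *Let $\alpha=0.05$, $p\ge1$, $\epsilon,\theta\in(0,1]$ and $0\le\delta\le\epsilon/100$. The least $n$ with $\Pi\ge0.95$ satisfies*
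$$n-p+1=\Theta\Big(\frac1{\theta^2}+\frac{\ln(2+p\epsilon\theta)}{\epsilon\theta}\Big),$$
*with absolute constants.*

In particular $n=\Theta(p+1/\theta^2+1/(\epsilon\theta))$, so $p$ is never multiplied by $1/\epsilon$. The degrees of freedom needed are those of simple regression, up to constants, as long as $p=O(1/(\epsilon\theta))$. Beyond that point the privacy term grows logarithmically in $p$, for every algorithm.

## A. Proof of Theorem 3.1

### A.1 Privacy

Let $A$ and $A'$ differ only in row $i$, and mark quantities computed on $A'$ with a prime. For any fixed linear combination of the last two columns,
$$\mathrm{RSS}'_{S\cup\{i\}}=\mathrm{RSS}_{S\cup\{i\}}\le\mathrm{RSS}_S.$$
Hence $\Psi'_{j+1}\le e^\lambda\Psi_j$, and likewise with $A$ and $A'$ exchanged.

If $l\ge1$ and $\mathbf v\succ_l\mathbf w$ on $A$, it follows that
$$\Psi'_{J+l-1}(\mathbf v')\ge e^{-\lambda}\Psi_{J+l}(\mathbf v)>e^{2\lambda l-\lambda}\Psi_{J-l}(\mathbf w)\ge e^{2\lambda(l-1)}\Psi'_{J-l+1}(\mathbf w').$$
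So if $A$ passes stage $l$, every neighbor passes stage $l-1$. Taking $A'=A$ shows that the passed stages form an initial segment. Therefore $|h(A)-h(A')|\le1$, and $G^h(\alpha-\nu)$ satisfies (4).

### A.2 Trimming Gaussian Noise

Fix $Z$ of full column rank. Constants may depend on $\eta$ and $\bar\theta$. Each $\Psi_j$ is absolutely homogeneous, and is unchanged by adding a vector of $\mathrm{col}(Z)$.

Put $b=1+2\bar\theta$. If $k\ge2$ then $\lambda<\theta/2$, so $\lambda J\le\theta/2+1+2\lambda\le b$. The bound $\lambda J\le b$ is trivial for $k=1$.

**Claim A.1.** *If $C_0$ is large enough, then with probability at least $1-2e^{-\eta m/4}$:*

*(a) $\Psi_j(\mathbf g)=\Psi_J(\mathbf g)$ whenever $|j-J|<k$;*

*(b) $\|P_S\mathbf g\|\ge e^{-2b}\|P\mathbf g\|$ whenever $|S|\le2J$.*

*Proof.* Both parts are trivial for $k=1$, so let $k\ge2$. Put $\Lambda=\lambda m\ge C_0$. Then $2J\le2bm/\Lambda\le m/2$. We show that, with the stated probability,
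$$e^{\lambda|S|}\|P_S\mathbf g\|\ge\|P\mathbf g\|\qquad\text{whenever }1/\lambda\le|S|\le2J.\tag{6}$$

By (2) and $\binom ni\le(en/i)^i$, the probability that (6) fails for some set of size $i$ is at most
$$\exp\Big(i\Big[\ln\frac nm+\frac32\ln\frac{em}i-\Lambda+\lambda i\Big]\Big).$$
Here $\ln(n/m)\le\Lambda/(1+\eta)\le(1-\eta/2)\Lambda$, $\ m/i\le\Lambda$ and $\lambda i\le2b$. For large $C_0$ the bracket is thus at most $-\eta\Lambda/4\le-1$. Summing over $i\ge m/\Lambda$ gives at most $2e^{-\eta m/4}$.

Under (6), no set of size between $1/\lambda$ and $2J$ does better than the empty set. Since $1/\lambda\le J-k$ and $J+k\le2J$, this gives (a). For (b), enlarge $S$ to size $2J$ and apply (6). ∎

**Claim A.2.** *Let $C_1$ be large enough. Fix $\mathbf v\in\mathbb R^n$ and $a\ne0$. The variables $\Psi_J(\mathbf v+a\mathbf g)$ and $\Psi_J(\mathbf v-a\mathbf g)$ have the same positive mean. Each is within a factor $e^{\pm\eta\theta/8}$ of this mean with probability at least $1-2e^{-cm\theta^2}$, for a constant $c>0$.*

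*Proof.* The two variables have the same law. Let $S$ and $S'$ attain the two minima. By the triangle inequality,
$$\Psi_J(\mathbf v+a\mathbf g)+\Psi_J(\mathbf v-a\mathbf g)\ge\|P_{S\cup S'}(\mathbf v+a\mathbf g)\|+\|P_{S\cup S'}(\mathbf v-a\mathbf g)\|\ge2|a|\,\|P_{S\cup S'}\mathbf g\|.$$
By Claim A.1(b), the common mean is $\Omega(|a|\sqrt m)$. Each variable is $e^b|a|$-Lipschitz in $\mathbf g$, and $1-e^{-\eta\theta/8}=\Omega(\theta)$. Gaussian concentration finishes the proof. ∎

### A.3 Level

Fix $X$ and suppose $\beta_p=0$, so that $\mathbf y=\sigma\mathbf g$ modulo $\mathrm{col}(Z)$. If $h>0$, then some $t$ passes stage $0$. The last two conditions of Step 3 then force $\Psi_J(\mathbf x)>0$ and
$$e^{-\theta-1}\Psi_J(\mathbf x)<|t|\,\Psi_J(\mathbf y)<e^{\theta+1}\Psi_J(\mathbf x).$$
On the event of Claim A.2 for $\Psi_J(\mathbf y)$, this confines $\ln|t|$ to a nonrandom interval of length at most $4\theta+2$. There are $O(1)$ such grid points $t$.

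Apply Claim A.2 to $\mathbf x\pm t\mathbf y$ for each of them. Except with probability $O(e^{-cm\theta^2})$, all of them satisfy
$$\Psi_J(\mathbf x+t\mathbf y)\le e^{\eta\theta/4}\Psi_J(\mathbf x-t\mathbf y),$$
which contradicts the first condition of Step 3. So $\Pr[h>0]\le\nu$ for large $C_1$, and the rejection probability is at most $(\alpha-\nu)+\nu$.

### A.4 Power

Condition on $Z$. Modulo $\mathrm{col}(Z)$, the pairs $(x_i,y_i)$ are i.i.d. centered Gaussians, with standard deviations $\sigma_x,\sigma_y$ and correlation $\rho$.

Choose a grid point $t$ with the sign of $\rho$ and with $|t|\sigma_y/\sigma_x=e^a$, where $|a|\le\kappa\le\frac12$. The logarithm of the ratio of the standard deviations of $x_i+ty_i$ and $x_i-ty_i$ is
$$\operatorname{artanh}\frac{|\rho|}{\cosh a}\ \ge\ \operatorname{artanh}\frac{\tanh\theta}{\cosh\kappa}\ \ge\ \theta-\cosh^2\theta\cdot\frac{\theta\kappa^2}2\ =\ \Big(1-\frac\eta8\Big)\theta.$$

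Each of the four vectors $\mathbf x$, $t\mathbf y$, $\mathbf x\pm t\mathbf y$ is a multiple of a standard Gaussian vector. By Claims A.1(a) and A.2, the following holds with probability at least $1-\nu$. For all four vectors and all $|j-J|<k$, the value of $\Psi_j$ equals the vector's standard deviation times $\mathbb E\Psi_J(\mathbf g)$, up to a factor $e^{\pm\eta\theta/8}$.

For $l\le k-1$ we have $2\lambda l<(1-\eta)\theta$. The first condition of Step 3 then holds because
$$(1-\eta/8)\theta-\eta\theta/4>\eta\theta/4+(1-\eta)\theta.$$
The other two hold because $\theta+1-\kappa-\eta\theta/4>(1-\eta)\theta$. So $h=k$ with probability at least $1-\nu$. ∎

## B. Proof of Theorem 4.1

In this appendix, neighbors are required to have the same $Z$.

### B.1 Reduction to Invariant Tests

**Claim B.1.** *Any private test can be replaced, without increasing its level or decreasing its worst-case power, by a private test invariant under all maps*
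$$[Z;\mathbf x;\mathbf y]\mapsto[Z;\ e^{s_1}\mathbf x+Z\mathbf b_1;\ e^{s_2}\mathbf y+Z\mathbf b_2].$$

*Proof.* Let $T_{\mathbf w}$, $\mathbf w=(\mathbf b_1,\mathbf b_2)$, denote the translations. They act row by row, so they preserve neighbors. They also map each Gaussian model to one with the same $\rho$.

For $j\ge1$ put $\phi_j(A)=\mathbb E\,\phi(T_{j\mathbf g}A)$. Since $G$ is concave, every convex combination of the $\phi_j$ satisfies (4). It also keeps the bounds on level and power. Comparing two shifted Gaussians in total variation gives $|\phi_j(T_{\mathbf w}A)-\phi_j(A)|\le\|\mathbf w\|/j$.

By weak compactness in $L^2$ of a Gaussian measure and Mazur's lemma, there are $\tilde\phi_j\in\mathrm{conv}\{\phi_i:i\ge j\}$ that converge almost everywhere. The function $\limsup_j\tilde\phi_j$ is translation invariant everywhere. It satisfies (4) everywhere, because $G$ is continuous and nondecreasing. It keeps the bounds on level and power by dominated convergence.

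Now repeat the argument with the scalings $\mathbf w=(s_1,s_2)$. This preserves translation invariance. ∎

For $z\in\mathbb R$, define a model $\mathbb P_z$ as follows. The entries of $Z$, of $(\mathbf x+\mathbf y)/\sqrt2$ and of $(\mathbf x-\mathbf y)/\sqrt2$ are independent centered Gaussians, with variances $1$, $e^z$ and $e^{-z}$ respectively. Then $\rho=\tanh z$. Put
$$\mathbf u=P(\mathbf x+\mathbf y)/\sqrt2,\qquad\mathbf v=P(\mathbf x-\mathbf y)/\sqrt2,\qquad\mathbf a_i=P\mathbf e_i/\|P\mathbf e_i\|.$$

An invariant test is a function $f(Z,\mathbf u,\mathbf v)$. Modulo $\mathrm{col}(Z)$, the vector $\mathbf a_i$ is a multiple of $\mathbf e_i$. So (4) gives
$$f(Z,\mathbf u+t_1\mathbf a_i,\mathbf v+t_2\mathbf a_i)\le G(f(Z,\mathbf u,\mathbf v))\qquad\text{for all }i,t_1,t_2.\tag{7}$$

### B.2 Editing One Row

Put $\tau=\theta/k$, so that $s=m\tau/2$. Let $\mu$ be the mean absolute value of a coordinate of a uniform unit vector in $\mathbb R^m$. For $t\ge0$ define
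$$L_t(c)=\mu^{-1}e^{(m-1)t/2}\,|c|\ \mathbf 1\{1-c^2\le e^{-t}\}.$$

Fix a unit vector $\mathbf a\in\mathcal V$. Projecting the unit sphere of $\mathcal V$ onto $\mathbf a^\perp$ multiplies surface area at $\boldsymbol\omega$ by $|\langle\mathbf a,\boldsymbol\omega\rangle|$. This gives the following fact.

> $(*)$ $L_t(\langle\mathbf a,\boldsymbol\omega\rangle)$ is a probability density with respect to the uniform law on the sphere. Under it, the projection of $\boldsymbol\omega$ onto $\mathbf a^\perp$ is uniform in the $(m-1)$-dimensional ball of radius $e^{-t/2}$.

Define
$$M_{\mathbf a}=L_0(\langle\mathbf a,\hat{\mathbf u}\rangle)\,L_\tau(\langle\mathbf a,\hat{\mathbf v}\rangle),\qquad M=\frac1n\sum_{i=1}^nM_{\mathbf a_i}.$$
Define $M'_{\mathbf a}$ and $M'$ by exchanging $L_0$ and $L_\tau$.

**Claim B.2.** *For every $z$, $\ \mathbb E_{z+\tau}[M'f]\le G(\mathbb E_z[Mf])$.*

*Proof.* Fix $Z$ and $i$, and compare the laws $M_{\mathbf a_i}\mathbb P_z$ and $M'_{\mathbf a_i}\mathbb P_{z+\tau}$. By $(*)$, under both of them the projections of $\mathbf u$ and $\mathbf v$ onto $\mathbf a_i^\perp$ are distributed as
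$$e^{z/2}R_1\mathbf w_1\qquad\text{and}\qquad e^{-(z+\tau)/2}R_2\mathbf w_2.$$
Here $R_1,R_2\sim\chi_m$, the vectors $\mathbf w_1,\mathbf w_2$ are uniform in the unit ball, and all four are independent.

The two laws can thus be coupled so that the pairs $(\mathbf u,\mathbf v)$ differ only along $\mathbf a_i$. Apply (7), average over the coupling, $i$ and $Z$, and use the concavity of $G$. ∎

### B.3 The Edited Row Is Hidden

Let $\bar M$ be the average of $M_{\mathbf a}$ over a uniform unit vector $\mathbf a\in\mathcal V$. It depends only on $\langle\hat{\mathbf u},\hat{\mathbf v}\rangle$, so it is also the average of $M'_{\mathbf a}$.

**Claim B.3.** *$\mathbb E_z(M-\bar M)^2\le\pi e^s\sqrt{1+s}\,/\,n$. The same bound holds for $M'$.*

*Proof.* For unit vectors $\mathbf a,\mathbf a'$ and uniform $\boldsymbol\omega$, let
$$K_t(\langle\mathbf a,\mathbf a'\rangle)=\mathbb E\big[L_t(\langle\mathbf a,\boldsymbol\omega\rangle)L_t(\langle\mathbf a',\boldsymbol\omega\rangle)\big],\qquad K=K_0K_\tau.$$
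Then $\mathbb E_z[M_{\mathbf a}M_{\mathbf a'}\mid Z]=K(\langle\mathbf a,\mathbf a'\rangle)$. Let $c$ be a coordinate of a uniform unit vector in $\mathbb R^m$. Both $\mathbb E_z[M\bar M]$ and $\mathbb E_z[\bar M^2]$ equal $\mathbb EK(c)$. Hence
$$\mathbb E_z(M-\bar M)^2=\frac{K(1)}n+\Big(1-\frac1n\Big)\mathbb EK(\langle\mathbf a_1,\mathbf a_2\rangle)-\mathbb EK(c).\tag{8}$$

First, $K$ is a nondecreasing function of the absolute value of its argument. Indeed, $L_t$ is nondecreasing in $|c|$, so it is a positive mixture of indicators $\mathbf 1\{|c|\ge r\}$. Condition on the length of the projection of $\boldsymbol\omega$ onto a plane containing $\mathbf a$ and $\mathbf a'$. Its direction is uniform on the circle $\mathbb R/\pi\mathbb Z$. The events $|\langle\mathbf a,\boldsymbol\omega\rangle|\ge r$ and $|\langle\mathbf a',\boldsymbol\omega\rangle|\ge r'$ are arcs whose centers are at distance $\arccos|\langle\mathbf a,\mathbf a'\rangle|$. The overlap of two arcs is nonincreasing in this distance.

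Second, $|\langle\mathbf a_1,\mathbf a_2\rangle|$ is stochastically smaller than $|c|$. We have $\langle\mathbf a_1,\mathbf a_2\rangle=P_{12}/\sqrt{P_{11}P_{22}}$. By (3), given $P_{11}$ and $P_{22}$, its density at $r$ is proportional to
$$(1-r^2)^{(m-3)/2}\,\big((1-P_{11})(1-P_{22})-r^2P_{11}P_{22}\big)^{(p-4)/2}$$
where the second base is positive, and is zero elsewhere. This is the density of $c$, reweighted by a nonincreasing function of $|r|$.

Together these two facts bound (8) by $K(1)/n$. By $(*)$,
$$\mathbb E[c^2L_t(c)]=1-e^{-t}\,\frac{m-1}{m+1}\le t+\frac2m.$$
So, by Cauchy–Schwarz,
$$K_t(1)=\mu^{-1}e^{(m-1)t/2}\,\mathbb E[\,|c|\,L_t(c)]\le e^{mt/2}\sqrt{\pi(1+mt/2)}.$$
Multiplying the bounds for $t=0$ and $t=\tau$ proves the claim. ∎

The Efron–Stein inequality would bound the variance of $f$ by a multiple of $n(\epsilon+\delta)^2$. We need $m$ in place of $n$.

**Claim B.4.** *$\mathrm{Var}_z(f\mid Z)\le m(\epsilon+\delta)^2/4$.*

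*Proof.* Rescale $(\mathbf u,\mathbf v)$ to a standard Gaussian $\mathbf g$ in $\mathcal V\oplus\mathcal V$. Let $Q_i$ project onto the span of $(\mathbf a_i,\mathbf 0)$ and $(\mathbf 0,\mathbf a_i)$. Since $\sum_iP\mathbf e_i\mathbf e_i^{\mathsf T}P=P$, we have $\sum_iP_{ii}Q_i=I$. For every $d\ge1$,
$$\sum_iP_{ii}\big(I-(I-Q_i)^{\otimes d}\big)\ \succeq\ \sum_iP_{ii}\,Q_i\otimes I^{\otimes(d-1)}=I.$$
Applying this to each chaos of $f$ gives
$$\mathrm{Var}(f)\le\sum_iP_{ii}\,\mathbb E\,\mathrm{Var}\big(f\mid(I-Q_i)\mathbf g\big).$$
By (7) and (5), once $(I-Q_i)\mathbf g$ is fixed, $f$ ranges over an interval of length at most $\epsilon+\delta$. Each conditional variance is thus at most $(\epsilon+\delta)^2/4$. Finally, $\sum_iP_{ii}=m$. ∎

Given $Z$, both $M-\bar M$ and $M'-\bar M$ have mean zero. By Cauchy–Schwarz and the last two claims, replacing $M$ or $M'$ by $\bar M$ changes an expectation in Claim B.2 by at most
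$$\xi=(\epsilon+\delta)\Big(\frac mn\,e^s\sqrt{1+s}\Big)^{1/2}.$$
So $q(z)=\mathbb E_z[\bar Mf]$ satisfies
$$q(z+\tau)\le G(q(z)+\xi)+\xi.\tag{9}$$

### B.4 Returning to the Gaussian Model

**Claim B.5.** *For every $z$, $\ |q(z)-\mathbb E_zf|\le3/\sqrt m$.*

*Proof.* Let $W$ be the Gram matrix of $(P\mathbf x,P\mathbf y)$. The density $\bar M$ is a function of $W$. So under both $\mathbb P_z$ and $\bar M\mathbb P_z$, given $W$, the matrix $Z$ is standard Gaussian and $(P\mathbf x,P\mathbf y)$ is a uniformly rotated pair in $\mathcal V$ with Gram matrix $W$. By scale invariance, $\mathbb E[f\mid W]$ is a function of $\hat z$ alone, with values in $[0,1]$. It therefore suffices to compare the two laws of $\hat z$ in total variation.

Put $\zeta=\ln(\|\mathbf u\|/\|\mathbf v\|)$ and $c=\langle\hat{\mathbf u},\hat{\mathbf v}\rangle$. Then
$$\sinh\hat z=\frac{W_{12}}{\sqrt{\det W}}=\frac{\sinh\zeta}{\sqrt{1-c^2}}.$$
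Under both laws, $\zeta$ is independent of $c$ and has density $p_\zeta\propto\cosh^{-m}(\zeta-z)$. This density is unimodal. Since $\cosh t\le e^{t^2/2}$, its maximum is at most $\sqrt{m/(2\pi)}$.

Let $Y=\sinh\zeta$ have density $p_Y$. Differentiating the density of $e^tY$ in $t$ gives
$$d_{TV}(Y,e^tY)\le\frac{|t|}2\int|(yp_Y(y))'|\,dy=\frac{|t|}2\int|(p_\zeta\tanh\zeta)'|\,d\zeta\le\frac{|t|}2\big(1+2\max p_\zeta\big)\le|t|\sqrt m.$$
It follows that, for fixed $c$, $\ d_{TV}(Y,Y/\sqrt{1-c^2})\le c^2\sqrt m$. For $c^2\le\frac12$ this uses $-\frac12\ln(1-c^2)\le c^2$. For larger $c^2$ the bound is at least $1$, since $m\ge4$.

Under $\mathbb P_z$ we have $\mathbb Ec^2=1/m$. Under $M_{\mathbf a}\mathbb P_z$, the vectors $\hat{\mathbf u}$ and $\hat{\mathbf v}$ are independent given $Z$ and $\mathbf a$. By $(*)$, the second-moment matrix of $\hat{\mathbf u}$ on $\mathcal V$ has eigenvalues $\frac2{m+1}$ and $\frac1{m+1}$. So $\mathbb Ec^2\le2/m$ under $\bar M\mathbb P_z$.

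The two laws of $\sinh\hat z$ are thus within $1/\sqrt m$ and $2/\sqrt m$ of the law of $Y$. ∎

*Proof of Theorem 4.1.* Since $\mathbb P_0$ is a null, Claim B.5 gives $q(0)\le\alpha+3/\sqrt m$. Iterate (9) $k$ times, using that $G$ is nondecreasing and $e^\epsilon$-Lipschitz:
$$q(\theta)\le G^k(\alpha)+e^{k\epsilon}\big(3/\sqrt m+2k\xi\big).$$
Since $\mathbb P_\theta$ is an alternative, the worst-case power is at most $\mathbb E_\theta f\le q(\theta)+3/\sqrt m$. ∎

## C. Proofs for Section 5

**Proof of Theorem 5.1.** For the lower bound on $\Pi$, apply Theorem 3.1 with slack $\eta/3$ and with $\nu\to0$ slowly enough. Eventually its $k$ is at least $\lceil(1-\eta)N\rceil$. Since $G^k$ is concave and nonnegative, $G^k(\alpha-\nu)\ge(1-\nu/\alpha)G^k(\alpha)$.

For the upper bound, apply Theorem 4.1 with $k=\lceil(1+\eta)N\rceil$. Then $s\le\ln(n/m)/(1+\eta)$, so $\frac mne^s\sqrt{1+s}\to0$. Along a subsequence on which $k(\epsilon+\delta)$ is bounded, the error term vanishes. Along one on which $k(\epsilon+\delta)\to\infty$, (5) gives $G^k(\alpha)\to1$, and the bound is trivial. ∎

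**Proof of Corollary 5.2.** In Part 1, $N\to c\theta/2$. For small $\eta$, both ceilings in Theorem 5.1 eventually equal $\lceil c\theta/2\rceil$.

For Part 2, take $m\sim c\ln(p\epsilon)/(\epsilon\theta)$ with $c>0$ fixed. Then $\ln(n/m)\sim\ln(p\epsilon)$ and $N\epsilon\to c/2$. With $\delta=0$ we have $G(a)=a+\epsilon\min\{a,1-a\}+O(\epsilon^2)$. By Theorem 5.1, $\Pi$ tends to the value at time $c/2$ of the solution of
$$a'=\min\{a,1-a\},\qquad a(0)=\alpha.$$
This solution is strictly increasing and reaches $1-\alpha$ at time $2\ln\frac1{2\alpha}$. Finally, $\Pi$ is nondecreasing in $n$, because a test may ignore rows. ∎

**Proof of Theorem 5.3.** *Sufficiency.* Use Theorem 3.1 with $\eta=\frac12$, $\bar\theta=1$ and $\nu=0.01$. By (5), $G^k(0.04)\ge0.96$ once $k\epsilon\ge7$. So it suffices that $m\theta^2\ge C$ and $m\epsilon\theta\ge C(1+\ln(n/m))$ for an absolute constant $C$. If $m$ is a large multiple of the stated bound, then $n/m\le1+p\epsilon\theta$, and both conditions hold.

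*Necessity.* Suppose $\Pi\ge0.95$. By Claim B.1 we may restrict to invariant tests. These ignore $\mathbf x$ and $\mathbf y$ when $n<p$, so $m\ge1$. The relative entropy between the laws of $(Z,\mathbf u,\mathbf v)$ under $\mathbb P_\theta$ and $\mathbb P_0$ is $m(\cosh\theta-1)\le m\theta^2$. Pinsker's inequality gives $m=\Omega(1/\theta^2)$.

Next we show that, for an absolute constant $c>0$,
$$D:=m\epsilon\theta\ge c\ln(2+n/m).\tag{10}$$
We may assume that $m$ exceeds a large absolute constant. Adding rows to achieve this does not decrease $\Pi$, and changes $m$ by at most a constant factor. Let $C$ be a large absolute constant.

- Suppose $n/m\le C$. A single row has laws within total variation $\theta$ under $\mathbb P_0$ and $\mathbb P_\theta$. Coupling the rows independently and using (5) gives $0.9\le(\epsilon+\delta)n\theta$. Hence $D=\Omega(1)$.
- Suppose $n/m>C$, so that $p\ge4$. Apply Theorem 4.1 with $k=\lceil1/\epsilon\rceil\le2/\epsilon$. Here $G^k(\alpha)\le e^{k\epsilon}(\alpha+k\delta)<0.52$. So $e^s\sqrt{1+s}=\Omega(n/m)$, and thus $s\ge\frac12\ln(n/m)$. Hence $D\ge2s\ge\ln(n/m)$.

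This proves (10). Since $n/m\ge p\epsilon\theta/D$,
$$\ln(2+p\epsilon\theta)\le\ln(2+p\epsilon\theta/D)+\ln(1+D)\le(1/c+1)D.$$
Dividing by $\epsilon\theta$ gives $m=\Omega\big(\ln(2+p\epsilon\theta)/(\epsilon\theta)\big)$. ∎
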